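# Multiple Kernel Learning via Accelerated SVRG with Sampled Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

This work studies how many partial gradients, each involving one sample and one kernel, are needed to solve $\ell_p$-norm multiple kernel learning (MKL) with smooth losses. We give an accelerated variance reduced method that samples kernels according to their current combination coefficients. For $n$ samples, $F$ kernels, condition number $\kappa$ and fixed $p$ with $\frac1p+\frac1q=1$, it reaches relative error $\varepsilon$ with
$$O\Big(\big(nF+\sqrt{nF^{1+1/q}\kappa}\big)\log\tfrac1\varepsilon\Big)$$
partial gradients whenever $n\ge F\log F$. If loss values can also be queried, $n\ge\log F$ suffices. The bound improves on multi-epochs SVRG, and it saves a factor of up to $F^{1/(2p)}$ over accelerated finite-sum methods. A lower bound for all randomized algorithms shows that it is optimal for $\kappa\ge nF^{1/p}$, and within a factor $\log\frac1\varepsilon$ of optimal otherwise.

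## 1 Introduction

In $\ell_p$-norm MKL, a kernel with a small coefficient is strongly regularized and should need few updates. Since the coefficients sum to at most $F^{1/q}$, one may hope for a cost that grows slowly with the number of kernels. Alioscha-Perez, Oveneke, Jiang and Sahli [1] built a method on this observation and on SVRG [2] (see also [3]). Their main theorem states the complexity
$$O\big((S+F^{1/q}\kappa)\log\tfrac1\varepsilon\big),\tag{1}$$
where a partial gradient costs one unit and a full gradient snapshot costs $S$. They charge $S=n$. Charging for every partial gradient in the snapshot gives $S=nF$.

In this work, we replace (1) by
$$O\Big(\big(S+\sqrt{SF^{1/q}\kappa}\big)\log\tfrac1\varepsilon\Big)\tag{2}$$
under either convention, up to an additive term that is absorbed when $n$ is large relative to $F$. With $S=n$ and $\kappa=O(n)$, the bound $O(F^{1/q}n\log\frac1\varepsilon)$ of [1] becomes $O(F^{1/(2q)}n\log\frac1\varepsilon)$. With $S=nF$, we prove that the square root term cannot be improved.

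## 2 Related Works

We use the formulation of Kloft *et al.* [4]. Early stochastic solvers sample either data [5] or kernels [6], and their cost is polynomial in $1/\varepsilon$. The proof of (1) invokes a rate for a fixed objective although the coefficients change between epochs, so we do not rely on it.

The strongest general bounds come from accelerated finite-sum methods [7, 8, 9]. For fixed $p$, these need $O((n+\sqrt{n\kappa})\log\frac1\varepsilon)$ whole sample gradients, each made of $F$ partial gradients (see Table 1). They can also measure smoothness in the norm of the regularizer. This lowers the smoothness constant by a factor between $1$ and $F^{1/p}$, so they match our rate only on the most favorable instances. Accelerated block methods, for separable [10] or non-separable [11] regularizers, keep the factor $F$ in the worst case.

The mismatch between Euclidean smoothness and $\ell_p$ geometry has been exploited for a single function of scalar coordinates, through dense random directions [12] and through full gradients [13]. The dimension factor in [12] has the same exponent as our factor $\sqrt{F^{1+1/q}}$. Here, however, we have a finite sum, and each kernel has arbitrary dimension.

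| Method | Condition | Complexity divided by $\log\frac1\varepsilon$ |
|---|---|---|
| Multi-epochs SVRG, as stated in [1] | | $O(nF+F^{1/q}\kappa)$ |
| Accelerated methods [7, 8, 9] | | $O(nF+F\sqrt{n\kappa})$ |
| This work | $n\ge F\log F$ | $O(nF+F^{1-1/(2p)}\sqrt{n\kappa})$ |
| This work, with loss values | $n\ge\log F$ | $O(nF+F^{1-1/(2p)}\sqrt{n\kappa})$ |
| This work, lower bound | $\kappa\ge nF^{1/p}$ | $\Omega(F^{1-1/(2p)}\sqrt{n\kappa})$ |

Table 1: Number of oracle calls ($S=nF$) for fixed $1<p<\infty$ and small $\varepsilon$.

Several of our tools are borrowed. The momentum step and random snapshots follow ANITA [14]. Sampling guided by the iterate, with a local norm analysis, appears in [15]. Searching for large entries one scale at a time comes from streaming algorithms [16], and unknown probabilities are inverted by geometric resampling [17]. Our self-tuned scale resembles AdaGrad [18]. The lower bound adapts the flattened chains of Woodworth and Srebro [19].

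Section 3.1 describes the method, Section 3.2 analyzes it, and Section 3.3 proves the lower bound.

## 3 Proposed MKL via Accelerated SVRG with Sampled Kernels

### 3.1 Problem Formulation and Solution

Let $w=(w^1,\dots,w^F)$, where $F\ge2$ and the blocks have arbitrary finite dimensions. Write $|\cdot|$ for the Euclidean norm. Assume that each loss $f_t(w)=\ell(w,x_t,y_t)$ is convex and $L$-smooth in this norm, and put $f=\frac1n\sum_tf_t$ and $\kappa=L/\lambda\ge1$. The MKL problem is
$$\min_{w,\;d\ge0}\ f(w)+\frac\lambda2\sum_k\frac{|w^k|^2}{d^k}\qquad\text{s.t. }\sum_k(d^k)^p\le1 .$$
Define $r=\frac{2p}{p+1}$, $\alpha=\frac2{p+1}$ and the dual pair of norms
$$\|w\|=\Big(\sum_k|w^k|^r\Big)^{1/r},\qquad\|\theta\|_*=\Big(\sum_k|\theta^k|^{2q}\Big)^{1/(2q)}.$$
The optimal coefficients are $d^k=(|w^k|/\|w\|)^\alpha$ [4]. Substituting them leaves the objective $g=f+\lambda h$ with $h=\frac12\|\cdot\|^2$. Let $w_*$ be its minimizer, $\Delta(w)=g(w)-g(w_*)$ and $\Delta_0=\Delta(w_0)$. As in [1], we seek an output $w$ with
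$$\mathbb E\,\Delta(w)\le\varepsilon\Delta_0.\tag{3}$$

A *call* returns one block $\nabla_kf_t(w)$ of a sample gradient and costs one unit. A snapshot $\nabla f(w)$ costs $S\ge F^{1/q}$ units. As in [1], other arithmetic is not counted, so our bounds are not running times. The method has two variants. Variant $b=2$ uses only gradients. In variant $b=1$, a call may instead return a value $f_t(w)$.

The conjugate of $h$ is $\Phi=\frac12\|\cdot\|_*^2$, and
$$\nabla_k\Phi(\theta)=d^k(\theta)\,\theta^k,\qquad d^k(\theta)=\big(|\theta^k|/\|\theta\|_*\big)^{2q-2}.$$
The numbers $d^k(\theta)$ are the optimal coefficients of the point $\nabla\Phi(\theta)$. Hölder's inequality gives $\sum_{k=1}^Fd^k(\theta)\le F^{1/q}$.

We append a scalar block, indexed by $0$, on which no loss depends, and we include it in all norms. This leaves the minimizer unchanged, with $w_*^0=0$. The extra block keeps the dual iterate away from the origin, where the coefficients are unstable. Set
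$$\eta=\frac{F^{1/q}}S,\quad\tau=\min\Big\{\frac12,\frac1{\sqrt{800q\kappa\eta}}\Big\},\quad\gamma=\eta\tau,\quad H=2000q^4F^b,\quad T=\Big\lceil\frac2\gamma\log\frac{6q}\varepsilon\Big\rceil .$$
In particular,
$$\kappa\gamma^2\le\kappa\gamma\tau\le\frac1{800q}.\tag{4}$$

**Algorithm 1: Accelerated MKL**

1. Set $w\leftarrow w_0$ and take a snapshot. Let $v=\nabla\Phi(-\nabla f(w)/\lambda)$ and $\Gamma=\langle\nabla f(w),w-v\rangle+\lambda h(w)-\lambda h(v)$. If $\Gamma=0$, return $w$.
2. Set $\theta\leftarrow\nabla h(w)$, and then $\theta^0\leftarrow\sqrt{\Gamma/(80qL)}$.
3. Repeat $T$ times:
   - Set $\bar\theta=(1-\gamma)\theta-\frac\gamma\lambda\nabla f(w)$, $R=\|\bar\theta\|_*$, $z=\nabla\Phi(\bar\theta)$ and $x=(1-\tau)w+\tau z$.
   - Draw $t$ uniformly. Algorithm 2 returns a count $N$ and an estimate $\hat\xi$ of $\xi=\frac\gamma\lambda(\nabla f_t(x)-\nabla f_t(w))$.
   - Draw an independent $\iota\in\{0,1\}$ with mean $\eta$, and set $U=(\bar\theta^0)^2N/H+(\gamma+\iota\tau)(R-\|w\|)^2/20$.
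   - Set $\theta\leftarrow\bar\theta-\hat\xi$, and then $\theta^0\leftarrow\sqrt{(\bar\theta^0)^2+U}$.
   - If $\iota=1$, set $w\leftarrow x$ and take a snapshot.
4. Return $w$ without block $0$, together with its coefficients.

It is natural to read $\xi^k$ with probability $d^k(\bar\theta)$ and to reweight it. However, a kernel with a small coefficient may receive a large gradient, and the reweighted step is then far too long. Such blocks must be sampled more often, although we do not know where they are.

To find them, define
$$\sigma=\frac R{12q^2},\quad\pi_k=\max\{d^k(\bar\theta),F^{-1/p}\},\quad I=\Big\lceil\frac{\log_2F}r\Big\rceil,\quad s_i=2^{-i}\sigma,\quad\phi_i=2^{-\alpha i}.$$
A block $k\ge1$ is *light* if $|\xi^k|\le\sigma\pi_k^{1/\alpha}$. Otherwise it is *heavy*, and its *level* is the least $i\ge0$ with $|\xi^k|\ge s_i$. The level is at most $I$, because $\pi_k^{1/\alpha}\ge F^{-1/r}$. Each level $i$ has a partition of the kernels into groups and a random test with threshold $s=s_i$.

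*Test for $b=2$.* All kernels form one group. Let $y=2\kappa\gamma(x-w)$ and $\xi_u=\frac\gamma\lambda\big(\nabla f_t(x)-\nabla f_t(w+u(x-w))\big)$. For $u\in\{\frac12,\frac14,\dots\}$ and $k\ge1$, select each pair $(u,k)$ independently with probability $\pi_{uk}=\min\{1,3\sqrt u\,|y^k|/s\}$. The test passes if
$$X=\sum_{(u,k)\text{ selected}}\frac{u\langle\xi_u^k,y^k\rangle}{\pi_{uk}}\ge\frac{s^2}2 .$$
The idea is that, by convexity, a large change in any block of the gradient must show up along the known direction $x-w$.

*Test for $b=1$.* There are $\lceil F2^{i-I}\rceil$ groups of at most $2^{I-i}$ kernels each. Draw a standard Gaussian vector $\zeta$ on the blocks of the group, and let $\delta=s/(4\kappa\gamma|\zeta|^2)$. The test passes if $|X|\ge3s/8$, where
$$X=\frac\gamma{\lambda\delta}\big[f_t(x+\delta\zeta)-f_t(x)-f_t(w+\delta\zeta)+f_t(w)\big].$$

**Algorithm 2: Kernel sampling**

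1. If $b=2$ and $\|w\|>R/\sqrt\gamma$, read all blocks and return $\hat\xi=\xi$, $N=0$. Otherwise start from $\hat\xi=0$.
2. Read each $\xi^k$ with probability $\pi_k$. If it is light, set $\hat\xi^k=\xi^k/\pi_k$.
3. For each level $i\le I$ and each of its groups, run the test with probability $\phi_i$. If the test passes, read all blocks of the group. If some of them are heavy of level $i$, repeat the test independently until it passes again, and let $G\ge1$ be the number of repetitions. Set $\hat\xi^k=G\xi^k/\phi_i$ for those blocks.
4. Return $\hat\xi$ and the number $N\le F$ of distinct blocks $\xi^k$ read after passed tests. Blocks are stored, so these reads cost at most $2N$ calls.

### 3.2 Convergence Analysis

Write $D_\psi(u,v)=\psi(u)-\psi(v)-\langle\nabla\psi(v),u-v\rangle$. We use the standard inequality $|\nabla\psi(u)-\nabla\psi(v)|^2\le2LD_\psi(u,v)$ for convex $L$-smooth $\psi$. Optimality of $w_*$ gives
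$$\Delta(w)=D_f(w,w_*)+\lambda D_h(w,w_*).\tag{5}$$
We also use the identities $p\alpha=r$, $1-\alpha=r-1=\frac1{2q-1}$ and $\frac1\alpha-1=\frac1{2q-2}$.

**Proposition 1:** For $\theta\ne0$ and all $u,v$,
$$D_\Phi(\theta+u,\theta)\le5q\sum_k\Big[d^k(\theta)+\min\Big\{1,\frac{2q|u^k|}{\|\theta\|_*}\Big\}^{2q-2}\Big]|u^k|^2\le10q|u|^2,\tag{6}$$
$$\max\Big\{\frac{|u-v|^2}{40q},\frac{(\|u\|-\|v\|)^2}2\Big\}\le D_h(u,v)\le4qD_h(v,u).\tag{7}$$

*Proof.* For (6), scale so that $\|\theta\|_*=1$. If $\|u\|_*\ge\frac1{2q}$, then
$$D_\Phi(\theta+u,\theta)\le2\|u\|_*+\tfrac12\|u\|_*^2\le5q\|u\|_*^2=5q\sum_k\Big(\frac{|u^k|}{\|u\|_*}\Big)^{2q-2}|u^k|^2,$$
which suffices. Otherwise $2q|u^k|<1$ for all $k$. Apply $A^{1/q}\le1+(A-1)/q$ to $A=\|\theta+u\|_*^{2q}$, and then Taylor's formula to each block. This gives
$$D_\Phi(\theta+u,\theta)\le q\sum_k(|\theta^k|+|u^k|)^{2q-2}|u^k|^2 .$$
If $|\theta^k|\le(2q-1)|u^k|$, the power is at most $(2q|u^k|)^{2q-2}$. If not, it is at most $3d^k(\theta)$. This proves (6).

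Fenchel's inequality and (6) give $D_h(u,v)\ge\langle y,u-v\rangle-10q|y|^2$ for all $y$. Maximizing over $y$ proves the first lower bound in (7).

For the rest, assume by continuity that $u,v\ne0$. Let $c_k$ be the cosine between $u^k$ and $v^k$, and put $Q(A,B,c)=\frac{A^r}r+\frac{B^r}{2q}-cAB^{r-1}$. Young's inequality gives $Q\ge0$, and
$$D_h(u,v)=\tfrac12(\|u\|-\|v\|)^2+\|u\|\|v\|\sum_kQ\Big(\frac{|u^k|}{\|u\|},\frac{|v^k|}{\|v\|},c_k\Big).$$
It remains to show $Q(A,B,c)\le4qQ(B,A,c)$. Both sides are affine in $c$, so we check $c=\pm1$. The weighted AM–GM inequality gives
$$(2q-1)Q(B,A,1)-Q(A,B,1)=(2q-2)B^r+AB^{r-1}-(2q-1)BA^{r-1}\ge0 .$$
Finally, $Q(A,B,-1)\le2Q(A,B,0)\le4qQ(B,A,0)\le4qQ(B,A,-1)$. □

In the next two propositions, the iterates and the sample $t$ are fixed. Put
$$V=2L(\gamma/\lambda)^2D_{f_t}(w,x)\ge|\xi|^2,\qquad\Lambda=\min\{\|w\|/R,\ \gamma^{-1/2}\}.$$

**Proposition 2:** Suppose that Algorithm 2 does not stop at step 1. At each level $i$, the following hold.

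(a) A group containing a block with $|\xi^k|\ge s_i$ passes with probability at least $\frac12$.

(b) The passing probabilities of the groups sum to at most $16V/s_i^2$.

(c) Testing every group once takes at most $8q(1+\Lambda)F2^{i-I}$ calls in expectation.

*Proof.* Let $b=1$. Smoothness gives $|X-\langle\xi,\zeta\rangle|\le s/8$. The variable $\langle\xi,\zeta\rangle$ is a centered Gaussian whose variance is the sum of $|\xi^k|^2$ over the group. In case (a), its modulus exceeds $s/2$ with probability above $0.6$. Passing requires modulus at least $s/4$, so Chebyshev's inequality gives (b). A test takes four calls and $F2^{-I}\ge\frac12$, which gives (c).

Let $b=2$. By convexity, $m(u)=\langle\xi_u,y\rangle$ is nonnegative and nonincreasing on $[0,1]$. Moreover,
$$|\xi_u|^2\le2L(\gamma/\lambda)^2D_{f_t}\big(w+u(x-w),x\big)=\int_u^1m\le\int_0^1m=V .$$
Since $\int_u^{2u}m\le u\,m(u)\le2\int_{u/2}^um$, the mean $\mathbb EX=\sum_uu\,m(u)$ lies in $[V,2V]$. Only pairs with $\pi_{uk}<1$ contribute variance, and they satisfy $u^2|y^k|^2/\pi_{uk}\le us^2/9$. Hence
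$$\operatorname{Var}X\le\frac{s^2}9\sum_uu|\xi_u|^2\le\frac{s^2V}9 .$$
In case (a) we have $V\ge s^2$, so the test fails with probability at most $4\operatorname{Var}X/V^2\le4/9$. Claim (b) is trivial if $V>s^2/8$. Otherwise $\mathbb EX\le s^2/4$, and the test passes with probability at most $16\operatorname{Var}X/s^4\le2V/s^2$.

The expected number of calls is at most $2\sum\pi_{uk}\le15F^{1-1/r}\|y\|/s_i$. Since $\|z\|=R$, (4) gives $\|y\|=2\kappa\gamma\tau\|z-w\|\le(1+\Lambda)R/(400q)$. Together with $F^{-1/r}\le2^{1-I}$, this proves (c). □

**Proposition 3:** Algorithm 2 satisfies
$$\mathbb E\hat\xi=\xi,\qquad\mathbb ED_\Phi(\bar\theta-\hat\xi,\bar\theta)\le180qV,\qquad\mathbb EN\le20qHV/R^2 .$$
Apart from the reads counted by $N$, it makes $O\big((q^2F^{1/q}+\gamma F^b)(1+\Lambda)\big)$ calls in expectation.

*Proof.* If the algorithm stops at step 1, the claims follow from (6) and $2F=2F\sqrt\gamma\,\Lambda\le(1+\gamma F^2)\Lambda$. Assume that it does not.

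Write $\hat\xi^k=Y\xi^k/\omega$, where $\omega=\pi_k$ for a light block and $\omega=\phi_i$ for a heavy block of level $i$. The mean of $G$ is the reciprocal of the passing probability. Thus $\mathbb EY=\omega$ in both cases, and $\hat\xi$ is unbiased.

Let $G_0$ be geometric with parameter $\frac12$. Proposition 2(a) gives $\mathbb EY^j\le\omega\,\mathbb EG_0^j$ for $j\ge1$, and $\mathbb EG_0^2=6$. A heavy block of level $i\ge1$ satisfies
$$\sigma\pi_k^{1/\alpha}<|\xi^k|<2\sigma\phi_i^{1/\alpha}.$$
Hence $d^k(\bar\theta)\le2\omega$ for every block. The first term in the bracket of (6) therefore contributes at most $12|\xi^k|^2$ in expectation.

At level $0$ we have $\omega=1$, so the second term contributes at most $6|\xi^k|^2$. Every other block has $|\xi^k|\le2\sigma\omega^{1/\alpha}$, which gives $2q|\hat\xi^k|/R\le Y\omega^{1/(2q-2)}/(3q)$. Its second term contributes at most
$$|\xi^k|^2\,\mathbb E\big[G_0^2(G_0/(3q))^{2q-2}\big]\le|\xi^k|^2\,\mathbb E\big[G_0^2e^{G_0/4}\big]\le24|\xi^k|^2,$$
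where we used $A\le e^{A/e}$. Summing over blocks gives the bound $5q\cdot36|\xi|^2\le180qV$.

Next, $\sum_{i\le I}\phi_i2^i\le4q2^{(r-1)I}$ and $2^{rI}\le4F$. A group at level $i$ has at most $F^{b-1}2^{I-i}$ blocks. By Proposition 2(b),
$$\mathbb EN\le\sum_i\phi_iF^{b-1}2^{I-i}\frac{16\cdot4^iV}{\sigma^2}\le\frac{256qF^bV}{\sigma^2}\le\frac{20qHV}{R^2}.$$

Step 2 costs $2\sum_k\pi_k\le4F^{1/q}$ in expectation. By Wald's identity, repetitions at most double the expected cost of the tests. By Proposition 2(c), all tests together cost at most $64q^2(1+\Lambda)F2^{-\alpha I}\le64q^2(1+\Lambda)F^{1/q}$. □

From now on, a subscript $+$ marks the state after one iteration. Define
$$E(\theta)=\Phi(\theta)-\langle\theta,w_*\rangle+h(w_*)=D_h(w_*,\nabla\Phi(\theta)),\qquad P=\Delta(w)+\lambda E(\theta).$$
Increasing $(\theta^0)^2$ by $U$ increases $E$ by at most $U/2$. Indeed, $w_*^0=0$, and $2\Phi$ is the $\ell_q$-norm of the squared block norms.

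**Proposition 4:** Conditionally on the current state, $\mathbb E[P_++\lambda U/2]\le(1-\gamma/2)P$.

*Proof.* The value $E(\theta)$ is the maximum over $v$ of $\langle\theta,v-w_*\rangle-h(v)+h(w_*)$. For $\bar\theta$ the maximum is attained at $z$, so
$$\lambda E(\bar\theta)\le(1-\gamma)\lambda E(\theta)-\gamma\big[\langle\nabla f(w),z-w_*\rangle+\lambda h(z)-\lambda h(w_*)\big].$$
Also $E(\bar\theta-\hat\xi)=E(\bar\theta)-\langle\hat\xi,z-w_*\rangle+D_\Phi(\bar\theta-\hat\xi,\bar\theta)$. Applying Proposition 3 and averaging over $t$ gives
$$\lambda\,\mathbb EE(\bar\theta-\hat\xi)\le(1-\gamma)\lambda E(\theta)-\gamma Z+180q\lambda\,\mathbb EV,$$
where $Z=\langle\nabla f(x),z-w_*\rangle+\lambda h(z)-\lambda h(w_*)$.

We have $\tau(z-w_*)=\tau(x-w_*)+(1-\tau)(x-w)$. Convexity of $f$ and $h$ then yields
$$\tau Z\ge\Delta(x)-(1-\tau)\Delta(w)+(1-\tau)D_f(w,x).$$
Moreover, $\mathbb E\Delta(w_+)=(1-\eta)\Delta(w)+\eta\Delta(x)$, and (4) gives $\eta(1-\tau)D_f(w,x)\ge200q\lambda\,\mathbb EV$. Combining these relations with the update of $\theta^0$, we obtain
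$$\mathbb E[P_++\lambda U/2]\le(1-\gamma)P-20q\lambda\,\mathbb EV+\lambda\,\mathbb EU.\tag{8}$$

To bound $U$, let $\tilde\theta=(1-\gamma)\theta-\frac\gamma\lambda\nabla f(w_*)$. The function $E$ is convex, nonnegative and zero at $-\nabla f(w_*)/\lambda$, so $E(\tilde\theta)\le E(\theta)$. By (4) and (5),
$$\|\bar\theta-\tilde\theta\|_*\le\tfrac\gamma\lambda\sqrt{2L\Delta(w)}\le0.04\sqrt{2\Delta(w)/\lambda}.$$
Comparing both $\|\tilde\theta\|_*$ and $\|w\|$ with $\|w_*\|$ through (7), we get
$$\big|R-\|w\|\big|\le\sqrt{2E(\theta)}+1.04\sqrt{2\Delta(w)/\lambda}\le\sqrt{5P/\lambda}.$$
Since $\bar\theta^0\le R$ and $\mathbb E(\gamma+\iota\tau)=2\gamma$, Proposition 3 gives $\lambda\,\mathbb EU\le20q\lambda\,\mathbb EV+\gamma P/2$. Substituting this in (8) finishes the proof. □

**Proposition 5:** The values of $\Lambda$ over the $T$ iterations satisfy $\mathbb E\sum_j\Lambda_j\le132T$.

*Proof.* Let $\rho=\theta^0$, $A=(R-\|w\|)^2$ and $\rho'=\sqrt{(1-\gamma)^2\rho^2+\gamma A/20}$. Define
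$$\chi=\min\{\rho/\|w\|,\tfrac17\},\qquad\chi'=\min\{\rho'/\|w\|,\tfrac17\},$$
both equal to $\frac17$ if $w=0$. Clearly $\chi'\ge\chi-\gamma$.

Suppose that $\Lambda\ge14$. Then $v=(1-\gamma)\rho/\|w\|\le1/\Lambda$ and $A\ge0.8\|w\|^2$. Using $\sqrt\gamma\le1/\Lambda$, we find
$$\frac{\rho'}{\|w\|}\ge\sqrt{v^2+\frac\gamma{25}}\ge v+\frac{\gamma/25}{2v+\sqrt\gamma/5}\ge v+\frac{\gamma\Lambda}{55}.$$
The last expression is below $\frac17$. So, for every value of $\Lambda$,
$$\chi'\ge\chi-\gamma+\gamma(\Lambda-14)/55 .$$

Convexity gives $\|x\|^2\le(1-\tau)\|w\|^2+\tau R^2$, and hence $\|w_+\|^2\le(1+\iota\tau)(\|w\|^2+2\iota\tau A)$. On the other hand,
$$\rho_+^2=\rho'^2+\iota\tau A/20\ge\chi'^2(\|w\|^2+2\iota\tau A).$$
Thus $\chi_+\ge\chi'-\iota\tau$, and $\mathbb E\chi_+\ge\chi+\gamma(\Lambda-124)/55$. Sum over the iterations, and use $0\le\chi\le\frac17$ and $\gamma T\ge1$. □

**Theorem 1:** Let $1<p<\infty$, $\varepsilon\le\frac12$ and $b\in\{1,2\}$. From any $w_0$, Algorithm 1 achieves (3) at expected cost
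$$O\Big(q^2\big(S+\sqrt{qSF^{1/q}\kappa}\big)\log\frac q\varepsilon+q^4F^b\log\frac{q\kappa}\varepsilon\Big),\tag{9}$$
where the hidden constant is absolute. For fixed $p$ and $S\ge F^b\log F$, this is the bound (2).

*Proof.* The point $v$ of step 1 minimizes $\langle\nabla f(w_0),\cdot\rangle+\lambda h$. Therefore $\Gamma=\lambda D_h(w_0,v)\ge\Delta_0$, and we may assume $\Gamma>0$. For $a\in[0,1]$, smoothness and (7) give
$$g(w_0+a(v-w_0))\le g(w_0)-a\Gamma+20q\kappa a^2\Gamma .$$
Taking $a=1/(40q\kappa)$ shows that $\Delta_0\ge\Gamma/(80q\kappa)$. So the initial value $\rho_0$ of $\theta^0$ satisfies
$$\Delta_0/(80q\kappa)\le\lambda\rho_0^2\le\Delta_0 .$$
By (5) and (7), $P_0\le\Delta_0+\lambda D_h(w_*,w_0)+\lambda\rho_0^2/2\le6q\Delta_0$. Proposition 4 gives $\mathbb EP_T\le e^{-\gamma T/2}P_0\le\varepsilon\Delta_0$. Deleting block $0$ does not increase $g$, so (3) holds.

We next bound the counts $N_j$. Summing Proposition 4 gives $\lambda\,\mathbb E\sum_jU_j\le2P_0$, so $\mathbb E\rho_T^2/\rho_0^2\le1040q^2\kappa$. Each iteration multiplies $\rho^2$ by at least $(1-\gamma)^2(1+N_j/H)$, where $N_j\le H$ and $\gamma\le\frac12$. Taking logarithms and applying Jensen's inequality,
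$$\mathbb E\sum_jN_j\le2H\big(\log(1040q^2\kappa)+4\gamma T\big)=O\Big(q^4F^b\log\frac{q\kappa}\varepsilon\Big).$$

The snapshots cost $S(1+\eta T)=S+F^{1/q}T$ in expectation. By Propositions 3 and 5, the remaining calls cost $O((q^2F^{1/q}+\gamma F^b)T)$. Since
$$F^{1/q}/\gamma=S/\tau\le2S+\sqrt{800qSF^{1/q}\kappa},$$
we obtain (9). The last claim follows from $F^b\log\kappa\le4F^b\log F+2\sqrt\kappa$. □

### 3.3 Optimality

We now count every call, so that $S=nF$.

**Theorem 2:** There is an absolute constant $c>0$ for which the following holds. Fix $n,F,p,L,\lambda,\varepsilon$, and let the blocks have sufficiently large dimension. Consider any randomized algorithm that queries partial gradients and loss values, and achieves (3) from $w_0=0$ on every instance. On some instance, its expected number of calls is at least

(a) $c\sqrt{nF^{1+1/q}\kappa}\,\log\frac1\varepsilon$, if $\kappa\ge nF^{1/p}$ and $\varepsilon\le c$;

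(b) $nF/8$, if $\varepsilon\le\frac1{5q}$.

*Proof.* **The instance.** Fix an integer $J\ge1$, a number $\beta\in(0,1]$ and a small $\delta>0$. Let $\varphi(a)$ equal $0$ for $|a|\le\delta$, $(|a|-\delta)^2$ for $\delta\le|a|\le2\delta$, and $a^2/2-\delta^2$ otherwise. This function is convex and $2$-smooth, and $0\le a^2/2-\varphi(a)\le\delta^2$.

Split block $k$ into $nJ$ orthogonal copies of $\mathbb R^m$, and draw an independent uniform unit vector $u_{tki}$ in each. With $a_{tki}=\langle u_{tki},w\rangle$ and $\nu=L/800$, set
$$f_t(w)=\nu\sum_{k=1}^F\Big[-a_{tk1}+\sum_{i<J}\varphi(a_{tki}-a_{tk,i+1})+(1-\beta)\varphi(a_{tkJ})\Big].$$
Each $f_t$ is convex and $L_0$-smooth, with $L_0=8\nu=L/100$.

**Reduction to bounded queries.** For a large $W\ge|\nabla f_t(0)|^2/L_0$, give the algorithm the convex losses
$$\tilde f_t(w)=\max_{0\le v\le1}\Big\{(1-v)f_t(w)+v(2L_0|w|^2-W)-\tfrac W2v^2\Big\}\ge f_t(w).$$
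We have $|f_t(w)|\le W/2+L_0|w|^2$. So the maximizer is $v=0$ when $L_0|w|^2\le W/6$, and it is $v=1$ when $|w|\ge B:=\sqrt{3W/L_0}$. For $|w|\le B$ we have $|4L_0w-\nabla f_t(w)|^2\le94L_0W$. The gradient $(1-v)\nabla f_t+4vL_0w$ is therefore Lipschitz with constant $4L_0+94L_0\le L$.

For large $W$, the minimum of the objective and its value at $0$ are unchanged. Beyond radius $B$, queries carry no information and outputs are worse than $0$. Within that radius, answers are determined by $f_t(w)$ and $\nabla_kf_t(w)$. We may thus work with $f_t$, and assume that all queries and the output have norm at most $B$.

**What the calls reveal.** Let $M=nFJ/2$, and consider an auxiliary run limited to $M$ calls. Every call discloses all the numbers $a_{tki}$ at its query point. The $i$-th gradient call on the pair $(t,k)$ also discloses $u_{tki}$. Gradients are computed with the undisclosed vectors omitted.

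Call this run *good* if, at every query and at the output, $|a_{tki}|\le\delta/2$ for all vectors not yet disclosed. In a good run the omitted vectors have zero coefficients, so it coincides with the true run.

Fix one vector $u$, and condition on the other vectors and on the algorithm's coins. Until $u$ is disclosed, the run depends on it only through inner products. Project the successive points onto its copy of $\mathbb R^m$ and orthonormalize them, obtaining at most $M+1$ vectors $e_l$. Given the past, the part of $u$ orthogonal to $e_1,\dots,e_{l-1}$ is rotation invariant. Hence $\mathbb E\langle u,e_l\rangle^2\le1/(m-M)$, and $u$ violates goodness with probability at most
$$\frac{4B^2(M+1)}{\delta^2(m-M)} .$$
For large $m$, a union bound makes the run good with probability at least $\frac34$.

Suppose that the expected number of calls is at most $M/4$ on every instance. By Markov's inequality, with probability at least $\frac12$ the run is good and ends within $M$ calls. In that event, the output satisfies
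$$|a_{tkJ}|\le\delta/2\quad\text{for at least half of the pairs }(t,k).\tag{10}$$

**Part (a).** Put $\mu=n\lambda F^{1/p}/\nu\le800$, and choose $\beta<1$ with $(1-\beta)^2/\beta=\mu$. Then $\log(1/\beta)\le\sqrt\mu$. Let $\bar g$ be the objective with $\varphi(a)$ replaced by $a^2/2$. It differs from $g$ by at most $\nu FJ\delta^2$.

Consider $\bar w=\sum_{t,k,i}\frac{\beta^i}{1-\beta}u_{tki}$. Its blocks have equal norms, so $\nabla h(\bar w)=F^{1/p}\bar w$, and substitution shows that $\nabla\bar g(\bar w)=0$. The function $\bar g$ is the sum of a linear term and a $2$-homogeneous term, so its minimum is half the value of the linear term at $\bar w$. Thus
$$\bar\Delta:=\bar g(0)-\bar g(\bar w)=\frac{\nu F\beta}{2(1-\beta)}.$$
If (10) holds and $\delta\le\beta^J$, then (5) applied to $\bar g$ gives
$$\bar g(w)-\bar g(\bar w)\ge\frac\nu n\sum_{t,k}\frac{1-\beta}2\Big(a_{tkJ}-\frac{\beta^J}{1-\beta}\Big)^2\ge\frac{\beta^{2J}}8\bar\Delta .$$
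For small $\delta$, the expected relative error therefore exceeds $\beta^{2J}/20$. Choose
$$J=\Big\lfloor\frac{\log(1/(20\varepsilon))}{2\sqrt\mu}\Big\rfloor,$$
which is at least $1$ when $c$ is small. Then $\beta^{2J}/20\ge\varepsilon$, contradicting (3). So some instance needs more than $nFJ/8$ calls, which has the order claimed.

**Part (b).** Take $J=\beta=1$. Then $f=-\frac\nu n\langle u,\cdot\rangle$ with $u=\sum_{t,k}u_{tk1}$, and $\Delta_0=\nu^2\|u\|_*^2/(2\lambda n^2)$. Let $u'$ be the sum over the pairs with $|a_{tk1}|>\delta/2$, and let $n_k$ count these pairs in block $k$. Under (10),
$$\|u'\|_*^{2q}=\sum_kn_k^q\le\tfrac12n^qF=\tfrac12\|u\|_*^{2q}.$$
Fenchel's inequality then gives $g(w)\ge-2^{-1/q}\Delta_0-\nu F\delta$. Since $1-2^{-1/q}\ge\frac1{2q}$, the expected relative error exceeds $\frac1{5q}$ for small $\delta$. This again contradicts (3). □

For fixed $p$, $\varepsilon\le c$, $\kappa\ge nF^{1/p}$ and $n\ge F^{b-1}\log F$, the two theorems show that the optimal number of calls is
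$$\Theta\Big(\sqrt{nF^{1+1/q}\kappa}\,\log\tfrac1\varepsilon\Big).$$
They leave open the best dependence on $q$, and whether the term $F^2\log\frac\kappa\varepsilon$ is needed when samples are few and loss values are unavailable.
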